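# The Complexity of Recognizing Simple Games of Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a simple game is the least number of weighted games whose intersection it is. Dimension one can be tested in polynomial time from a list of the winning, losing, minimal winning or maximal losing coalitions. We show that testing for dimension at most two is NP-hard in all four forms, and NP-complete in the first two. Our main result concerns the last two forms. There is a constant $\varepsilon>0$ such that, even when the minimal winning and the maximal losing coalitions are both listed, it is NP-hard to distinguish dimension at most two from dimension greater than $\ell^{\varepsilon}$, where $\ell$ is the length of the input. The dimension of such a game never exceeds $\ell$, so the gap is optimal up to the value of $\varepsilon$. The same construction shows that, unless NP = RP, intersections of two halfspaces on $\{0,1\}^n$ cannot be PAC learned in polynomial time by intersections of $n^{\varepsilon}$ halfspaces, even with membership queries. The proofs do not use the PCP theorem.

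## 1 Introduction

A simple game records which groups of voters can pass a proposal. The most transparent rules of this kind are the weighted ones, in which a proposal passes when the total weight of its supporters reaches a quota. Many institutions impose two such conditions at once. A bill may need the consent of two chambers, or a decision may need enough member states and also enough of their population. Every simple game is an intersection of weighted games, and the least number needed is called its *dimension* [19]. Determining this number has proved difficult even for a single real voting body [14].

Freixas, Molinero, Olsen and Serna [9] study how the complexity of testing a property depends on the form in which the game is given. Building on the work of Peled and Simeone [17], they show that weightedness can be tested in polynomial time in four explicit forms: winning, losing, minimal winning and maximal losing. They contrast this with the theorem of Deĭneko and Woeginger [7] that computing the dimension is NP-hard. That theorem, like its variants in [13], concerns games given succinctly as combinations of weighted games. It does not say whether a double majority rule can be recovered from an explicit list of coalitions.

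Something is known for games whose minimal winning coalitions are the edges of a graph. The dimension of the dual game is then the threshold number of Chvátal and Hammer [5]. Testing whether it is at most three is NP-complete [21], but testing whether it is at most two takes polynomial time [18]. The threshold number is also hard to approximate within a polynomial factor, on instances whose optimum grows with their size [1]. None of this excludes an efficient algorithm for games of dimension two.

Our first goal is to show that there is no such algorithm, in any of the four forms, unless P = NP (Theorem 1).

Our second and main goal is to show that relaxing the task does not help. Suppose that a game is known to be the intersection of two weighted games, and that all its minimal winning and maximal losing coalitions are given, in an input of length $\ell$. It is trivial to write the game as an intersection of $\ell$ weighted games. We prove that doing so with $\ell^{\varepsilon}$ of them is NP-hard, for a small absolute constant $\varepsilon>0$ (Theorem 3 and Corollary 2).

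The third goal concerns a question from learning theory. Megiddo [16] and Blum and Rivest [3] proved that fitting two halfspaces to labelled points is NP-hard. Alekhnovich et al. [2] showed that intersections of two halfspaces remain hard to learn by intersections of any constant number of halfspaces. Khot and Saket [11] extended this to weak learning by arbitrary functions of constantly many halfspaces. The reduction in [2] is from hypergraph colouring, where the hardness results known to us, such as [12], stop below a polynomial number of colours. For hypotheses that are intersections, we replace the constant by $n^{\varepsilon}$ and also allow membership queries (Corollary 3).

Table 1 summarizes the results on games. The problems are defined in Section 2.

| Input → | $(N,W)$ | $(N,L)$ | $(N,W^m)$ | $(N,L^M)$ |
|---|---|---|---|---|
| IsWeighted [9] | P | P | P | P |
| IsTwoDimensional | NPC | NPC | NP-hard | NP-hard |
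| GapDimension$_\varepsilon$ | ? | ? | NP-hard | NP-hard |

**Table 1.** Complexity of recognizing games of small dimension.

The main proof has two parts. Section 3 establishes a gap version of the properness test for games given by monotone circuits. Section 4 turns such a circuit into a game with polynomially many minimal winning and maximal losing coalitions. The second part is where games differ from labelled samples: the reduction has to decide the status of every coalition without knowing the two weighted games.

## 2 Recognizing games of dimension two

We follow the terminology of [9, 19]. We write $[m]=\{1,\dots,m\}$, and $w(S)=\sum_{i\in S}w(i)$ for any function $w$ on the players.

**Definition 1.** *A* simple game *is a pair $\Gamma=(N,W)$, where $N$ is a set of $n$ players and $W$ is a family of subsets of $N$ that contains $N$, does not contain $\emptyset$, and is closed under supersets. The coalitions in $W$ are* winning *and the others are* losing.

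The families of losing, minimal winning and maximal losing coalitions are denoted by $L$, $W^m$ and $L^M$. An *explicit form* lists one of $W,L,W^m,L^M$, with each coalition written as a vector of $n$ bits. From $W$ or from $L$, both $W^m$ and $L^M$ can be computed in polynomial time [9, Lemma 4].

**Definition 2.** *A simple game is* weighted *if there are $q>0$ and $w:N\to\mathbb R_{\ge0}$ such that $S$ wins iff $w(S)\ge q$. The* dimension *(*codimension*) of $(N,W)$ is the least number of weighted games on $N$ whose winning families have intersection (union) $W$.*

Each $T\in L^M$ gives a weighted game in which $S$ wins iff $S\not\subseteq T$. Hence $\dim\Gamma\le|L^M|$. In the *dual* of $\Gamma$, a coalition wins iff its complement loses in $\Gamma$. Duality exchanges dimension and codimension.

We consider two problems.

Name: IsTwoDimensional
Input: A simple game $\Gamma$.
Question: Is $\dim\Gamma\le2$?

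Name: GapDimension$_\varepsilon$
Input: A description of length $\ell$ of a simple game $\Gamma$, such that either $\dim\Gamma\le2$ or $\dim\Gamma>\ell^{\varepsilon}$.
Question: Is $\dim\Gamma\le2$?

The next proof introduces a device that we use again in Section 4. We choose base weights under which only prescribed coalitions meet the quota exactly, and we hide the hard instance in a small perturbation of these weights.

**Theorem 1.** *The* IsTwoDimensional *problem is* NP*-complete in explicit winning and in explicit losing form. It is* NP*-hard in all four explicit forms.*

*Proof.* Given $W$ or $L$, compute $W^m$ and $L^M$ and guess a partition of $L^M$ into two classes. For each class, test by linear programming whether some weighted game makes all of $W^m$ win and the whole class lose. This shows membership in NP. Since $W^m$ and $L^M$ are computable from $L$, it remains to prove hardness for the winning and losing forms.

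It is NP-complete to decide whether a 3-uniform hypergraph in which every vertex lies in exactly four edges has a 2-colouring without monochromatic edges [6]. Given such a hypergraph, create a player $(x,f)$ for each vertex $x$ and each map $f$ from the four edges at $x$ to $\{1,2,3\}$. For a vertex $x$, an edge $e$ and $j\in\{1,2,3\}$, put
$$T_x=\{(x,f): f\text{ arbitrary}\},\qquad X_{e,j}=\{(x,f):x\in e,\ f(e)=j\}.$$
Call these coalitions *special*. Each has 81 players. For every edge $e$, the three $X_{e,j}$ partition the same set as the three $T_x$ with $x\in e$.

We claim that a coalition $S$ of size 81 whose incidence vector lies in the linear span of the special ones is itself special. Its incidence vector has the form
$$(x,f)\mapsto\alpha_x+\sum_{e\ni x}\beta_{e,f(e)}.$$
If every $\beta_{e,\cdot}$ is constant, then $S$ is a union of sets $T_x$, and so equals one of them. Otherwise, let $\beta_{e,\cdot}$ be nonconstant, with its maximum at $j$. Take $(x,f)\in X_{e,j}$. Changing $f(e)$ to a value where $\beta_{e,\cdot}$ is smaller strictly decreases the entry, so the entry at $(x,f)$ is 1. Thus $S\supseteq X_{e,j}$, and equality holds by size.

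Compute a basis $g_1,\dots,g_D$ of the orthogonal complement of this span. For each nonspecial $S$ of size 81, the polynomial $\sum_j t^jg_j(S)$ is nonzero. Trying polynomially many integers $t$, we find $g=\sum_jt^jg_j$ which, among coalitions of size 81, vanishes exactly on the special ones.

Define $\Gamma$ as follows. Coalitions with more than 81 players win, and those with fewer lose. A coalition $S$ of size 81 wins iff $g(S)>0$ or $S$ is some $X_{e,j}$. The family $L$ can be listed in polynomial time.

Suppose that $\Gamma$ is the intersection of two weighted games. Colour $x$ by one of them in which $T_x$ loses. A monochromatic edge would partition one set both into three losing and into three winning coalitions of a weighted game, which is impossible.

Conversely, take a valid colouring. For $c\in\{1,2\}$, let $p_c(x,f)$ be $-1$ if $x$ has colour $c$ and $2$ otherwise. Then $p_c(X_{e,j})\ge0$ for all $e,j$, and $p_c(T_x)<0$ when $x$ has colour $c$. For small $\delta>0$, the two games with weights $1+\delta g+\delta^2p_c$ and quota 81 intersect in $\Gamma$.

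For the winning form, let coalitions with more than $n-81$ players win and those with fewer lose. When $|S|=81$, give $N\setminus S$ the status that $S$ has in $\Gamma$. Now $W$ has polynomial size. For each edge $e$, the complements of the $X_{e,j}$ and the complements of the $T_x$ cover each player equally often, so the first implication is unchanged. For the second, use the weights $w_c=1-\delta g-\delta^2p_c$ and the quota $w_c(N)-81$. □

## 3 Succinct representations

A *monotone circuit* has AND and OR gates of fan-in two. It *accepts* a set $A$ of its inputs if it outputs 1 when exactly the inputs in $A$ are 1. A nonconstant monotone circuit describes a simple game.

We first need a gap for the size of a smallest accepted set. Related gaps were obtained by Dinur and Safra [8] for monotone formulas, and by Umans [20] for more general circuits describing monotone families. The idea of taking a conjunction over hash functions, one of which is injective on the relevant objects, appears in the work of Marx [15] on monotone circuits. Here we apply it to prefixes of a truth assignment.

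**Lemma 1.** *Given a CNF formula $\varphi$ and an integer $h\ge1$, one can construct, in time polynomial in $|\varphi|$ and $h$, a monotone circuit $G$ that rejects the empty set and a positive integer $\omega$, at most its number of inputs, such that:*

*(a) if $\varphi$ is satisfiable, then $G$ accepts a set of size $\omega$;*

*(b) otherwise, $G$ rejects every set of size at most $h\omega$.*

*Proof.* Let $\varphi$ have $\nu$ variables. Put $r=2h\nu$, choose a prime $p$ with $2\nu^2r^2<p\le4\nu^2r^2$, and let $\omega=\nu p$. For a binary string $x$ of length $i\le\nu$, write $x|_t$ for its prefix of length $t$, and let
$$f_x(\xi)=\sum_{t=1}^i x_t\,\xi^{t-1}\qquad(\xi\in\mathbb F_p).$$
The polynomials of two distinct strings of equal length agree at fewer than $\nu$ points. The inputs of $G$ are the triples in $[\nu]\times\mathbb F_p\times\mathbb F_p$. Let $B$ be a set of inputs.

*The circuit.* Fix $\xi\in\mathbb F_p$. We define *live* pairs $(i,a)$ and *admissible* strings by simultaneous induction.

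- The only live pair with $i=0$ is $(0,0)$.
- A string $x$ of length $i$ is admissible if $(t,f_{x|_t}(\xi))$ is live for all $0\le t<i$.
- For $i\ge1$, the pair $(i,a)$ is live if, for every $\zeta\in\mathbb F_p$, some admissible $x$ of length $i$ satisfies $f_x(\xi)=a$ and $(i,\zeta,f_x(\zeta))\in B$.

Let $G_\xi$ accept $B$ if there is a live pair $(\nu,a)$ such that every clause is satisfied by some admissible $x$ of length $\nu$ with $f_x(\xi)=a$. Put $G=\bigwedge_\xi G_\xi$.

To see that $G$ has a small monotone circuit, let $\Phi(i,a,\zeta,a')$ state that some admissible $x$ of length $i$ has $f_x(\xi)=a$ and $f_x(\zeta)=a'$. It is constant for $i=0$. For $i\ge1$,
$$\Phi(i,a,\zeta,a')=\bigvee_{b\in\{0,1\}}\Big[\mathrm{live}(i-1,a-b\xi^{i-1})\wedge\Phi(i-1,a-b\xi^{i-1},\zeta,a'-b\zeta^{i-1})\Big],$$
$$\mathrm{live}(i,a)=\bigwedge_\zeta\bigvee_{a'}\big[\Phi(i,a,\zeta,a')\wedge(i,\zeta,a')\in B\big].$$
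For a clause we use the same recursion as for $\Phi$, with $a'$ replaced by a bit that records whether the clause is already satisfied. Constants can then be eliminated.

*Proof of (a).* For a satisfying assignment $x$, take $B=\{(i,\zeta,f_{x|_i}(\zeta)):i\in[\nu],\ \zeta\in\mathbb F_p\}$. For every $\xi$, induction on $i$ shows that all pairs $(i,f_{x|_i}(\xi))$ are live. Hence $G$ accepts $B$.

*Proof of (b).* Let $|B|\le h\omega$. Call a string $x$ of length $i$ *supported* if $(t,\zeta,f_{x|_t}(\zeta))\in B$ for all $t\in[i]$ and all $\zeta$. There are fewer than $r$ supported strings of each length, since $r$ of them would give
$$|B|\ge rp-\binom r2\nu>\frac{rp}2=h\omega .$$
Call a string of length $i\ge1$ a *candidate* if its prefix of length $i-1$ is supported. There are fewer than $2r$ candidates of each length. Since $\nu^2\binom{2r}{2}<p$, there is a point $\xi$ at which any two distinct candidates of equal length take different values. Fix this $\xi$.

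We claim that every admissible string of length $i\ge1$ is a candidate. This is clear for $i=1$. Assume it for $i$, and let $x$ be admissible of length $i+1$. By the choice of $\xi$, the prefix $x|_i$ is the only admissible string of length $i$ with value $f_{x|_i}(\xi)$ at $\xi$. The pair $(i,f_{x|_i}(\xi))$ is live, so $(i,\zeta,f_{x|_i}(\zeta))\in B$ for every $\zeta$. As $x|_i$ is a candidate, it follows that $x|_i$ is supported. This proves the claim.

Consequently, distinct admissible strings of length $\nu$ have distinct values at $\xi$. If $G_\xi$ accepts $B$, then a single string satisfies all the clauses. □

A game is *improper* if some coalition and its complement both win. We now obtain a gap version of the IsProper problem of [9], using two-point sampling [4].

**Theorem 2.** *Given a CNF formula $\varphi$ and an integer $k\ge2$, one can construct, in time polynomial in $|\varphi|$ and $k$, a monotone circuit $F$ describing a simple game on a set $[m]$ such that:*

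*(a) if $\varphi$ is satisfiable, then $F$ accepts some set and its complement;*

*(b) otherwise, every set accepted by $F$ omits fewer than $m/k$ players.*

*Proof.* Apply Lemma 1 with $h=4k^2$, and let $I$ be the set of inputs of $G$. Choose a prime $Q>\max(|I|,4k\omega)$ of polynomial magnitude, and identify $I$ with a subset of $\mathbb F_Q$. Put $\theta=\lfloor Q/(2k\omega)\rfloor$ and $\eta=\theta/Q$. Then
$$\frac1{4k\omega}\le\eta\le\frac1{2k\omega}.$$
The players are the $m=Q^2$ pairs $(\alpha,\beta)\in\mathbb F_Q^2$. For $\iota\in I$, let $C_\iota$ consist of the pairs with $\alpha\iota+\beta\in\{0,\dots,\theta-1\}$. Under the uniform distribution, the events $C_\iota$ are pairwise independent and have probability $\eta$.

Let $F$ accept $A$ if $G$ accepts $B(A)=\{\iota:C_\iota\subseteq A\}$, or if $|A|>m-m/k$. Both conditions have monotone circuits of polynomial size. The circuit rejects $\emptyset$ and accepts $[m]$.

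If $G$ accepts a set $B$ of size $\omega$, then $F$ accepts $A=\bigcup_{\iota\in B}C_\iota$. Since $|A|\le m/(2k)$, it also accepts the complement of $A$. This proves (a).

For (b), we only need to consider sets $A$ for which $G$ accepts $B(A)$. Then $\mu=\eta|B(A)|>k$. The number of $\iota\in B(A)$ such that $C_\iota$ contains a random player has mean $\mu$ and variance at most $\mu$. It is zero for players outside $A$. By Chebyshev's inequality, these form a fraction at most $1/\mu<1/k$ of all players. □

In case (b), any $k$ winning coalitions have a common player.

## 4 Problems on games in minimal winning and maximal losing form

Throughout this section we fix $\varphi$, $k$ and the circuit $F$ of Theorem 2. We may assume that the output of $F$ is a gate. We build a game that has dimension at most two in case (a), and dimension greater than $k$ in case (b).

### 4.1 Representing a circuit by coalitions

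We first simulate $F$ by strict inequalities on sums of three numbers.

**Lemma 2.** *One can construct in polynomial time a set $V$ and pairwise disjoint families $E^+$, $E^-$ and $E^0=\{e_1,\dots,e_m\}$ of three-element subsets of $V$ with the following properties. Call $\sigma:V\to\mathbb R$* feasible *if $\sigma(e)>0$ for $e\in E^+$ and $\sigma(e)<0$ for $e\in E^-$.*

*(a) If $\sigma$ is feasible, then $F$ accepts $\{i:\sigma(e_i)\ge0\}$.*

*(b) If $F$ accepts $A$, then some feasible integer-valued $\sigma$ has $\sigma(e_i)>0$ for $i\in A$ and $\sigma(e_i)<0$ for $i\notin A$.*

*Proof.* Take a real variable $g$ for each node of $F$, and a further variable $\bar g$ for each gate. Impose the inequalities
$$\begin{array}{ll}
a+b+\bar g>0&\text{if } g=a\vee b,\\
a+a+\bar g>0,\quad b+b+\bar g>0&\text{if } g=a\wedge b,\\
\bar g+\bar g+g<0&\text{for every gate } g,\\
g+g+g>0&\text{for the output gate } g.
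\end{array}$$

Given a solution, let $A$ be the set of inputs with nonnegative value. By induction, every node that is false on $A$ has negative value: for a false gate, one of the first two lines forces $\bar g>0$, and the third then forces $g<0$. The last line shows that $F$ accepts $A$.

Conversely, let $F$ accept $A$, and number the nodes $1,\dots,T$ in topological order. For the node $g$ with number $t$, put
$$(g,\bar g)=\begin{cases}(10^{2T-t},\,-10^{2T-t})&\text{if it is true on }A,\\ (-10^t,\ 3\cdot10^{t-1})&\text{if it is false on }A.\end{cases}$$
All earlier nodes have value at least $-10^{t-1}$, and the true ones have value at least $10^{2T-t+1}$. Each inequality of a true gate in the first two lines contains a true earlier node. So all the inequalities hold.

Let $V$ consist of three clones of each variable. For each inequality, take all triples of distinct clones whose underlying variables are its three terms, counted with multiplicity. Put these triples in $E^+$ or in $E^-$ according to the direction of the inequality. Let $e_i$ consist of the three clones of input $i$. The three families are disjoint.

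If $\sigma$ is feasible, then the averages of $\sigma$ over the clones of each variable solve the system, by symmetry. This gives (a). Giving each clone the value of its variable proves (b). □

Put $E=E^+\cup E^-\cup E^0$. Let $V'=\{x':x\in V\}$ be a copy of $V$, and let $e'\subseteq V'$ be the copy of a triple $e$. Define
$$Z=V\cup V'\cup\{y_e:e\in E\}\cup\{s,s',o,z\},$$
$$R_e=e\cup\{y_e,s,o\},\qquad R'_e=e'\cup\{y_e,s',o\}.$$
We group these six-element sets into families:
$$\mathcal R^+=\{R_e:e\in E^+\}\cup\{R'_e:e\in E^-\},\qquad \mathcal R^-=\{R'_e:e\in E^+\}\cup\{R_e:e\in E^-\}.$$
Put $\mathcal R=\mathcal R^+\cup\mathcal R^-$. For $i\in[m]$, write $P_i=R_{e_i}$ and $P'_i=R'_{e_i}$, and let $\mathcal P$ be the family of these $2m$ sets.

**Lemma 3.**

*(a) If $w:Z\to\mathbb R$ gives every member of $\mathcal R^+$ more weight than every member of $\mathcal R^-$, then $F$ accepts $\{i:w(P_i)\ge w(P'_i)\}$.*

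*(b) If $F$ accepts $A$, then there is $\pi_A:Z\to\mathbb Z$ with $\pi_A(Z)=0$ that is positive on the members of $\mathcal R^+$, negative on those of $\mathcal R^-$ and nonnegative on those of $\mathcal P$. Moreover, $\pi_A(P'_i)=0$ for $i\in A$, and $\pi_A(P_i)=0$ for $i\notin A$.*

*Proof.* For (a), put $\sigma(x)=w(x)-w(x')+\frac13\big(w(s)-w(s')\big)$. Then $\sigma(e)=w(R_e)-w(R'_e)$ for all $e\in E$. So $\sigma$ is feasible, and Lemma 2(a) applies.

For (b), take $\sigma$ from Lemma 2(b). Put
$$\pi_A(x)=2\sigma(x)\ \ (x\in V),\qquad \pi_A(y_e)=-\sigma(e)\ \ (e\in E^+\cup E^-),\qquad \pi_A(y_{e_i})=\max(0,-2\sigma(e_i)).$$
Give the value zero to all other elements except $z$, and choose $\pi_A(z)$ so that the total is zero. For $e\in E^+\cup E^-$, the sets $R_e$ and $R'_e$ have weights $\sigma(e)$ and $-\sigma(e)$. The sets $P_i$ and $P'_i$ have weights $\max(2\sigma(e_i),0)$ and $\max(-2\sigma(e_i),0)$. □

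The purpose of the primed elements is that $\mathcal R$ and $\mathcal P$ are exact level sets of a single weight function.

**Lemma 4.** *One can compute in polynomial time positive integer weights $u_0$ on $Z$ and positive integers $H,\gamma,\gamma'$ such that, for all $Y\subseteq Z$:*

*(a) $u_0(Y)=\gamma$ iff $Y\in\mathcal R$, and $u_0(Y)=\gamma'$ iff $Y\in\mathcal P$;*

*(b) $u_0(Y)\ne\gamma'+\gamma$ and $u_0(Y)\neq\gamma'-\gamma$;*

*(c) $\big|u_0(Y)-H|Y|\big|\le H/50$.*

*Proof.* We write $[\,\cdot\,]$ for the truth value of a condition. Associate with $Y$ the vector $\chi(Y)$ with the following $D=6+|V|$ coordinates:

1. $|Y|$;
2. $[o\in Y]$;
3. $|Y\cap\{s,s'\}|$;
4. the number of $y_e\in Y$ with $e\in E^+\cup E^-$;
5. the number of $y_e\in Y$ with $e\in E^0$;
6. $|Y\cap V'|-3[s'\in Y]$;
7. for each $x\in V$, the number $[x\in Y]+[x'\in Y]-|\{e\ni x:y_e\in Y\}|$.

Each coordinate is additive in $Y$ and has absolute value at most $|Z|$. The members of $\mathcal R$ have vector $(6,1,1,1,0,0,\dots,0)$, and the members of $\mathcal P$ have vector $(6,1,1,0,1,0,\dots,0)$.

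Conversely, let $Y$ have one of these two vectors. It contains $o$, one of $s,s'$, and exactly one $y_e$. By item 7, it contains exactly one of $x,x'$ for each $x\in e$, and neither for $x\notin e$. By item 6, these three elements are all unprimed if $s\in Y$ and all primed if $s'\in Y$. By item 1, $z\notin Y$. Thus $Y$ is $R_e$ or $R'_e$.

Neither the sum nor the difference of the two vectors is of the form $\chi(Y)$. The sum has second coordinate 2, and the difference has a negative fourth or fifth coordinate.

Put $\kappa=100|Z|$, $H=\kappa^{D-1}$ and $u_0(Y)=\sum_{j}\kappa^{D-j}\chi_j(Y)$. Let $\gamma$ and $\gamma'$ be the values on $\mathcal R$ and $\mathcal P$. Two integer vectors whose corresponding entries differ by less than $\kappa$ receive the same value only if they are equal. This proves (a) and (b). The coordinates after the first contribute at most $2|Z|\kappa^{D-2}=H/50$ in absolute value. This gives (c), and also the positivity of $u_0$. □

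### 4.2 The game

In an intersection of weighted games, every winning coalition wins in each of them, but a given losing coalition need not lose in a given one. We therefore want winning coalitions to impose both the lower bounds on $\mathcal R^+$ and the upper bounds on $\mathcal R^-$ required by Lemma 3(a). They will do so in any weighted game that rejects suitable coalitions from three different copies of $Z$.

Put
$$K=2k+1,\qquad U=u_0(Z),\qquad\rho=4U,\qquad\rho_v=\rho^{K-v},\qquad M=100\rho^K.$$
The *light* players form $K$ disjoint copies $Z^1,\dots,Z^K$ of $Z$. We write $x^v$ and $Y^v$ for the copies in $Z^v$ of an element $x$ and of a subset $Y$. The *heavy* players are $a_v,b_v,c_v,d_v$ for $v\in[K]$. Define the base weights and the quota by
$$u(x^v)=\rho_vu_0(x),\qquad u(a_v)=5M-\rho_v\gamma'-U\sum_{v'>v}\rho_{v'},$$
$$u(b_v)=2M+\rho_v\gamma,\qquad u(c_v)=2M-\rho_v\gamma,\qquad u(d_v)=2M,\qquad q=11M.$$
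For a coalition $S$, let $S_v\subseteq Z$ be the set whose copy is $S\cap Z^v$. We call $S$ *tied* if $u(S)=q$.

The light players have total weight at most $M/100$, and each heavy weight is within $M/100$ of $5M$ or $2M$. Call $S$ *balanced* if its heavy part consists of one player $a_t$ and three players of types $b,c,d$. If $S$ is not balanced, then $u(S)\ne q$, and the sign of $u(S)-q$ depends only on the heavy part. This sign is positive if there are at least six heavy players.

For a balanced $S$ containing $a_t$, put $j_v=[c_v\in S]-[b_v\in S]$. Then
$$u(S)-q=\sum_{v=1}^K\rho_v\big(u_0(S_v)-r_v\big),\qquad
r_v=j_v\gamma+\begin{cases}0&v<t,\\ \gamma'&v=t,\\ U&v>t.\end{cases}\tag{1}$$
Each difference $u_0(S_v)-r_v$ is an integer of absolute value at most $\rho/2$. So the first nonzero difference determines the sign of the sum. By Lemma 4, the equality $u_0(S_v)=r_v$ holds in exactly the following cases:
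$$\begin{array}{lll}
v<t:&j_v=0\text{ and }S_v=\emptyset,&\text{or }j_v=1\text{ and }S_v\in\mathcal R;\\
v=t:&j_v=0\text{ and }S_v\in\mathcal P;&\\
v>t:&j_v=0\text{ and }S_v=Z,&\text{or }j_v=-1\text{ and }Z\setminus S_v\in\mathcal R.
\end{array}\tag{2}$$
Thus a coalition is tied iff it is balanced and satisfies (2) for every $v$. We call an index $v$ *active* for a tied coalition if $j_v\ne0$.

**Definition 3.** *In the game $\Gamma_F$, a coalition $S$ wins if $u(S)>q$ and loses if $u(S)<q$. A tied coalition $S$ containing $a_t$ is treated as follows.*

*(i) If there is an active index, let $v$ be the least one. Then $S$ wins iff either $v<t$ and $S_v\in\mathcal R^+$, or $v>t$ and $Z\setminus S_v\in\mathcal R^-$.*

*(ii) Otherwise, $S$ loses iff $S_t\in\{P_1,\dots,P_m\}$ and $S$ contains exactly one player of type $d$.*

This is a simple game, because the weights $u$ are positive and $0<q<u(N)$. The status of any coalition can be computed in polynomial time.

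**Lemma 5.** *The tied, the minimal winning and the maximal losing coalitions of $\Gamma_F$ can be listed in time polynomial in $|\varphi|$ and $k$.*

*Proof.* We show that each such coalition $S$ has at most six heavy players, and that its light part differs in at most 37 players from a union of consecutive copies of $Z$, possibly empty. There are only polynomially many coalitions of this kind, and each can be tested directly.

The bound on heavy players holds because any six of them win. If $S$ is not balanced, its light part does not affect its status, so by minimality or maximality that part is empty or complete. If $S$ is tied, it has at most three active indices. By (2), its light part then differs from $\bigcup_{v>t}Z^v$ in at most 24 players.

In the remaining case, $S$ is balanced and not tied. Let $v$ be the least index with $u_0(S_v)\neq r_v$. In the copies before $v$, condition (2) again allows at most 24 deviations from $\bigcup_{v'>t}Z^{v'}$. The copies after $v$ do not affect the status of $S$. They are therefore all absent if $S$ is minimal winning, and all complete if $S$ is maximal losing.

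It remains to consider $S_v$. If $S$ is minimal winning, then $S_v$ is minimal subject to $u_0(S_v)>r_v$. If $S$ is maximal losing, then $S_v$ is maximal subject to $u_0(S_v)<r_v$. We apply Lemma 4(c), noting that $\gamma$ and $\gamma'$ are within $H/50$ of $6H$.

- If $v\le t$, then $r_v\le\gamma+\gamma'$, and so $|S_v|\le13$.
- If $v>t$, then $r_v\ge U-\gamma$, and so $|Z\setminus S_v|\le7$.

Hence, up to 37 players, the light part is $\bigcup_{t<v'\le v}Z^{v'}$ in the minimal winning case, and $\bigcup_{v'>\min(t,v)}Z^{v'}$ in the maximal losing case. □

### 4.3 Bounding the dimension

**Lemma 6.** *If $F$ accepts some set and its complement, then $\dim\Gamma_F\le2$.*

*Proof.* Let $A$ range over the two complementary sets, and take $\pi_A$ from Lemma 3(b). Choose $\lambda$ with $\lambda\ge1+|\pi_A(R)|$ for both sets $A$ and all $R\in\mathcal R$. Define perturbations $p_A$ and $p^*$ by
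$$p_A(x^v)=\lambda^{K-v}\pi_A(x),\qquad p^*(d_v)=p^*(z^v)=1,\qquad p^*(a_v)=p^*(s^v)=-1,$$
with all other values zero. Both give total weight zero to each complete copy $Z^v$.

Put $w_A=u+\delta p_A+\delta^2p^*$. For small $\delta>0$ these weights are positive, and the sign of $w_A(S)-q$ is that of the first nonzero entry, if any, of
$$\big(u(S)-q,\ p_A(S),\ p^*(S)\big).$$
We claim that the two weighted games $(q;w_A)$ intersect in $\Gamma_F$. Only tied coalitions need to be checked.

Let $S$ be tied, with $a_t\in S$. By (2),
$$p_A(S)=\Delta_A+\lambda^{K-t}\pi_A(S_t),\tag{3}$$
where
$$\Delta_A=\sum_{\text{active }v<t}\lambda^{K-v}\pi_A(S_v)-\sum_{\text{active }v>t}\lambda^{K-v}\pi_A(Z\setminus S_v).$$
The last term of (3) is nonnegative for both sets $A$. Since they are complementary, it is zero for at least one of them.

Suppose that there is an active index. By the choice of $\lambda$, the least one determines the sign of $\Delta_A$. If $S$ wins under rule (i), then $\Delta_A>0$ for both sets $A$, and $S$ wins in both weighted games. Otherwise $\Delta_A<0$ for both, and $S$ loses in a game where the last term of (3) vanishes.

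Suppose that there is no active index. Then $\Delta_A=0$, and $S$ wins in both games iff $p^*(S)\ge0$. In this case $b_v\in S$ iff $c_v\in S$, so the number $d$ of players of type $d$ in $S$ is one or three. We have
$$p^*(S)=d-1-\big[S_t\in\{P_1,\dots,P_m\}\big],$$
which is negative exactly when $S$ loses under rule (ii). □

The converse holds even if negative weights are allowed. A *halfspace* is a family $\{S\subseteq N:w(S)\ge\tau\}$, where $w$ and $\tau$ are arbitrary and real.

**Lemma 7.** *Suppose that every set accepted by $F$ omits fewer than $m/k$ inputs. Then no intersection of $k$ halfspaces agrees with $\Gamma_F$ on all tied coalitions.*

*Proof.* For $v\in[K]$ and $i\in[m]$, let
$$T_{v,i}=\{a_v,b_v,c_v,d_v\}\cup P_i^v\cup\bigcup_{v'>v}Z^{v'}.$$
This coalition is tied, and it loses by rule (ii).

Suppose that such $k$ halfspaces exist. Each $T_{v,i}$ is excluded by one of them. So for each $v$, some halfspace excludes $T_{v,i}$ for at least $m/k$ values of $i$. As $K=2k+1$, one halfspace does this for three indices $t<v<t'$. Let $w$ be its weight function, and let $J$ be the set of $i$ for which it excludes $T_{v,i}$. Thus $|J|\ge m/k$.

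Choose excluded coalitions $X=T_{t,i_1}$, $Y=T_{v,i_2}$ and $X'=T_{t',i_3}$. The halfspace contains every tied winning coalition. Under $w$, any such coalition is therefore strictly heavier than any excluded one. We use this four times.

1. For $R\in\mathcal R^+$, the coalition $(X'\setminus\{d_{t'}\})\cup\{c_v\}\cup R^v$ is tied. Its only active index is $v<t'$, so it wins by rule (i). Comparing it with $X'$ gives
$$w(R^v)>w(d_{t'})-w(c_v).$$

2. For $R\in\mathcal R^-$, the coalition $\big(X\setminus(\{d_t\}\cup R^v)\big)\cup\{b_v\}$ is tied. Its only active index is $v>t$, so it wins by rule (i). Comparing it with $X$ gives
$$w(R^v)<w(b_v)-w(d_t).$$

3. The coalition $(Y\setminus\{b_v,c_v\})\cup\{d_t,d_{t'}\}$ is tied and wins by rule (ii). Comparing it with $Y$ gives
$$w(b_v)-w(d_t)<w(d_{t'})-w(c_v).$$

4. For $i\in J$, replacing $P_i^v$ by $(P'_i)^v$ in $T_{v,i}$ produces a tied coalition that wins by rule (ii). Hence
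$$w(P_i^v)<w\big((P'_i)^v\big).$$

By the first three inequalities, the restriction of $w$ to $Z^v$ satisfies the hypothesis of Lemma 3(a). By the fourth, $F$ then accepts a set disjoint from $J$. This set omits at least $m/k$ inputs, a contradiction. □

We can now prove the main result.

**Theorem 3.** *There is a constant $\varepsilon>0$ such that the* GapDimension$_\varepsilon$ *problem is* NP*-hard when the game is given by both $W^m$ and $L^M$. In particular, it is* NP*-hard in explicit minimal winning form and in explicit maximal losing form.*

*Proof.* Given a CNF formula $\varphi$ of length at least two, take $k=|\varphi|$. Construct $F$ by Theorem 2, and list the minimal winning and maximal losing coalitions of $\Gamma_F$ by Lemma 5. This takes polynomial time, so the output has length $\ell\le k^C$ for an absolute constant $C$. Put $\varepsilon=1/C$.

If $\varphi$ is satisfiable, then $\dim\Gamma_F\le2$ by Lemma 6. Otherwise, $\dim\Gamma_F>k\ge\ell^{\varepsilon}$ by Lemma 7. Omitting one of the two lists only decreases $\ell$. □

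Theorems 1 and 3 establish the last two rows of Table 1.

## 5 Related problems

In this section, $\varepsilon$ is the constant of Theorem 3.

The minimal winning coalitions of a dual game are the complements of the maximal losing coalitions of the original one, and vice versa. This gives the following.

**Corollary 1.** *Theorem 3 also holds with codimension in place of dimension.*

Lemma 7 only concerns the tied coalitions, and these can be listed. So we also obtain hardness for the task of finding a representation.

**Corollary 2.** *Unless* P = NP*, no polynomial-time algorithm, given the lists $W^m$ and $L^M$ of total length $\ell$ of a game of dimension at most two, always represents it as an intersection of at most $\max(2,\ell^{\varepsilon})$ halfspaces.*

*Proof.* Run the algorithm, up to its time bound, on the game $\Gamma_F$ from the proof of Theorem 3. Accept $\varphi$ iff it returns at most $k$ halfspaces whose intersection agrees with $\Gamma_F$ on the tied coalitions. By Lemmas 5, 6 and 7, this decides satisfiability in polynomial time. □

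Finally, we identify coalitions with points of $\{0,1\}^n$.

**Corollary 3.** *Unless* NP = RP*, intersections of two halfspaces on $\{0,1\}^n$ are not PAC learnable in polynomial time, under arbitrary distributions, by intersections of at most $\max(2,n^{\varepsilon})$ halfspaces. This holds even with membership queries, and even if both target halfspaces have nonnegative weights.*

*Proof.* Take $\Gamma_F$ as in the proof of Theorem 3, so that $n^{\varepsilon}\le\ell^\varepsilon\le k$. List its tied coalitions, repeating some of them so that the length $\Lambda$ of the list is a power of two. Run the learner, up to its time bound, on the uniform distribution over this list, with error parameter $1/(2\Lambda)$ and success probability $2/3$. Labels and membership queries are computed from Definition 3. Accept $\varphi$ iff the output is an intersection of at most $k$ halfspaces that is correct on the whole list.

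If $\varphi$ is satisfiable, the target is an intersection of two halfspaces with positive weights by Lemma 6. A hypothesis with error at most $1/(2\Lambda)$ is correct on the whole list, so we accept with probability at least $2/3$. If $\varphi$ is unsatisfiable, we never accept, by Lemma 7. □

## 6 Conclusions

The polynomial-time tests for weightedness in [9] do not extend to dimension two in any of the four explicit forms, unless P = NP. For games given by their minimal winning and maximal losing coalitions, it is already NP-hard to separate dimension two from a fixed positive power of the input length.

Several questions remain open. We do not know whether a polynomial gap holds in explicit winning or losing form, since the games of Section 4 have exponentially many coalitions of both kinds. Our constant $\varepsilon$ is small and we have not tried to optimize it. It would be interesting to know whether games of dimension two can be written efficiently as intersections of $\ell^{1-c}$ weighted games for some $c>0$. Finally, one may ask whether Corollary 3 remains true when $n^{\varepsilon}$ is replaced by an arbitrary polynomial in $n$.
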